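\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{mydef}{Definition}
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mycor}[mydef]{Corollary}
\newtheorem{mylemma}[mydef]{Lemma}
\theoremstyle{remark}
\newtheorem{myex}[mydef]{Example}
\newtheorem{myremark}[mydef]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}[2]{d(#1,#2)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}

\title{Linear regularity and local convergence of the Douglas-Rachford algorithm for nonconvex feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
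\maketitle

\begin{abstract}
We study the Douglas-Rachford algorithm (DR) for two prox-regular sets that need not meet transversally. Local linear regularity is the condition that characterizes linear convergence of alternating projections on such sets. For compact intersections we show that it is also necessary and sufficient for a square-summable bound on the distances from the DR shadows to the intersection. We then introduce a notion of homogeneity for collections of sets which, together with linear regularity, makes the DR iterates converge with finite length. For semialgebraic sets, linear regularity alone is enough on an open dense subset of the intersection, and for generic consistent translates of the sets DR converges linearly near every solution, with no constraint qualification. Examples show that the exceptional points cannot be included, that the summability exponents of the steps are optimal, and that super-regularity cannot replace prox-regularity.
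\end{abstract}

\section{Introduction}
The method of alternating projections (MAP) and the Douglas-Rachford algorithm use the same two projectors to find a point in the intersection $S$ of closed sets $A$ and $B$, but for nonconvex sets much less is known about the second method. Hesse and Luke \cite{HL} showed that MAP converges locally linearly on sufficiently regular sets whenever the collection $\{A,B\}$ is \emph{locally linearly regular} (subtransversal). This condition is also necessary \cite{LTT20}. For Douglas-Rachford they needed \emph{strong regularity} (transversality), which requires the sets to meet after every small translation. That excludes all problems in which the dimensions of the sets add up to less than the dimension of the space, as in oversampled phase retrieval. They proved that for affine sets strong regularity is unavoidable if the iterates $x_k$ are to converge to $S$. They left open how the \emph{shadows} $P_Bx_k$ behave without it in the nonconvex setting. We answer this question for prox-regular sets.

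The difficulty is that without strong regularity there are fixed points outside $S$. The distance from $x_k$ to $S$ need not tend to zero, so a Fej\'er inequality that holds up to a factor $1+\eps$ can lose a fixed amount at every step. Later work has avoided this in several ways. Phan \cite{Phan} treated two super-regular sets that are strongly regular within their joint affine hull. Bauschke and Noll \cite{BN} need no constraint qualification, but their sets are finite unions of convex sets. Chen and Fannjiang \cite{CF} linearize the iteration for a particular phase retrieval model. The framework of \cite{LTT18,LM} assumes metric subregularity of the fixed point residual, which must be verified separately, and the descent arguments of \cite{LP,TP} require one smooth term. Closest to the present work is the recent analysis of ADMM by Lin, Yang, Chen and Ma \cite{LYCM}. They obtain square-summable steps, and finite length under a Kurdyka-\L ojasiewicz inequality, for a prox-regular set and a Lipschitz prox-regular function. Their subtransversality hypothesis concerns the \emph{graphs} of the normal cone and subdifferential mappings: multipliers must be correctable together with their base points. Linear regularity is an error bound on the points alone.

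We prove three results for the unmodified algorithm on prox-regular sets. First, if $S$ is compact, linear regularity by itself keeps the iterates near $S$ and drives the shadows to $S$. It is equivalent to a square-summable bound on their distances (Theorem \ref{t:shadows}). Second, the iterates converge with finite length if the collection is in addition \emph{homogeneous} (Theorem \ref{t:main}). Homogeneity follows from strong regularity. It follows from linear regularity at isolated solutions, along orbits of a symmetry group, for smooth manifolds, and on an open dense subset of $S$ for arbitrary semialgebraic sets. In all these cases, therefore, Douglas-Rachford converges locally whenever MAP has a uniform local linear rate. For generic consistent translates of semialgebraic sets even linear regularity is automatic, and the rate is linear (Corollary \ref{c:tame}). Third, the two convergence theorems cannot be merged. For a subspace and a prox-regular semialgebraic set that form a linearly regular collection, the shadows can have a circle of cluster points (Theorem \ref{t:circle}).

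Section \ref{s:hom} develops homogeneity, and Section \ref{s:conv} contains the convergence theorems and counterexamples. Several of our tools come from elsewhere. The Lyapunov function in Section \ref{s:shadows} is the usual one for convex ADMM \cite[Appendix A]{Boyd}, but with a reference solution that follows the shadow. Comparison with a nearby feasible point through prox-regularity, and summation by parts, also appear in \cite{LYCM}. Finite length is deduced from the rectifiability of self-contracted sequences \cite{MP,DDDL}. Douglas-Rachford sequences are not self-contracted, but we show that a suitable subsequence becomes so when a small multiple of arc length is appended as an extra coordinate. Verdier stratifications were used to study subgradient methods in \cite{BHS,DDJ}, and our use of Sard's theorem follows the proof of generic transversality in \cite{DIL}.

\subsection{Basics and Notation}
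Throughout, $A$ and $B$ are closed subsets of a Euclidean space $\E$, and $S:=A\cap B$ is nonempty. We write $\Ball_\delta(x)$ for the closed ball, $\dist x\Omega$ for the distance and $P_\Omega$ for the projector. The proximal normal cone $N^P_\Omega(z)$ consists of the vectors $\lambda(x-z)$ with $\lambda\ge0$ and $z\in P_\Omega x$. For any sequence, $\Delta z_k:=z_{k+1}-z_k$.

\begin{mydef}[Douglas-Rachford sequences]
A \emph{Douglas-Rachford sequence} satisfies
\begin{equation}
b_k\in P_Bx_k,\qquad a_k\in P_A(2b_k-x_k),\qquad x_{k+1}=x_k+a_k-b_k .
\end{equation}
The points $b_k$ are its \emph{shadows}. Its \emph{gaps} and \emph{normals} are
\begin{equation}
g_k:=a_k-b_k=\Delta x_k,\qquad v_k:=x_k-b_k,\qquad u_k:=2b_k-x_k-a_k=-v_k-g_k .
\end{equation}
\end{mydef}
Thus $v_k\in N_B^P(b_k)$ and $u_k\in N_A^P(a_k)$. If $s\in S$ and $\norm{x_k-s}\le r$, comparing both projections with $s$ gives
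\begin{equation}\label{e:crude}
\norm{v_k}\le r,\quad \norm{b_k-s}\le2r,\quad \norm{u_k}\le3r,\quad \norm{g_k}\le4r,\quad \norm{a_k-s}\le6r .
\end{equation}

\begin{mydef}[regularity]
Let $\hat x\in S$.
\begin{enumerate}[(i)]
\item A closed set $\Omega\ni\hat x$ is \emph{prox-regular} at $\hat x$ if there is $\sigma>0$ such that, for all $z,z'\in\Omega$ near $\hat x$ and $v\in N^P_\Omega(z)$,
\begin{equation}\label{e:prox}
\ip v{z'-z}\le\sigma\norm v\norm{z'-z}^2 .
\end{equation}
\item The collection $\{A,B\}$ is \emph{locally linearly regular} at $\hat x$ if there is $\kappa>0$ such that, for all $x$ near $\hat x$,
\begin{equation}\label{e:lin}
\dist xS\le\kappa\max\{\dist xA,\dist xB\}.
\end{equation}
\item It is \emph{strongly regular} at $\hat x$ if \eqref{e:lin} holds, with one constant and on one neighborhood, for all sufficiently small translates of $A$ and $B$ and their intersections.
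\end{enumerate}
\end{mydef}
Prox-regularity is equivalent to single-valuedness of the projector near $\hat x$ \cite[Theorem 1.3]{PRT}. Convex sets and $C^2$ manifolds have this property. It suffices to check \eqref{e:lin} for $x$ in one of the two sets, since projecting onto that set then gives the general case with the constant $1+2\kappa$.

\begin{myex}\label{ex}
Strong regularity fails in each of the following problems.
\begin{enumerate}[(i)]
\item A circle and a line in $\R^3$:
\[
A=\{(x_1,x_2,0)\mid x_1^2+x_2^2=1\},\qquad B=\{(1,0,x_3)\mid x_3\in\R\}.
\]
The collection is locally linearly regular at its one common point. Its affine hull is all of $\R^3$.
\item Phase retrieval with amplitude bounds:
\[
A=\{z\in\Cx^n\mid |(\mathcal Fz)_j|=\alpha_j\ \forall j\},\qquad B=\{z\in\Cx^n\mid |z_j|\le\beta_j\ \forall j\},
\]
where $\mathcal F$ is unitary and fewer than $n/2$ of the $\beta_j$ are nonzero. Both sets are prox-regular. No nonzero solution is isolated, because both sets are invariant under $z\mapsto e^{\im\theta}z$.\qed
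\end{enumerate}
\end{myex}

\subsection{Classical results on curves and semialgebraic sets}
A finite sequence $X_0,\dots,X_r$ is \emph{self-contracted} if $\norm{X_i-X_j}\le\norm{X_k-X_j}$ whenever $k\le i\le j$. Its diameter is then at most $2\norm{X_0-X_r}$.

\begin{mythm}[length of self-contracted sequences \cite{DDDL}]\label{t:self}
There is $\Gamma\ge1$, depending only on the dimension, such that every self-contracted sequence in a Euclidean space satisfies $\sum_{i<r}\norm{\Delta X_i}\le\Gamma\norm{X_0-X_r}$.
\end{mythm}

\begin{mythm}[Verdier stratifications \cite{Verdier,Loi}]\label{t:verdier}
Given finitely many semialgebraic subsets of $\E$, there is a finite partition of $\E$ into semialgebraic $C^2$ manifolds, called strata, with the following properties. Each given set, and the closure of each stratum, is a union of strata. For each stratum $X$ and $\hat x\in X$ there is $L>0$ such that
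\begin{equation}\label{e:verdier}
\dist e{T_zY}\le L\norm e\norm{z-s}\qquad\forall e\in T_sX
\end{equation}
for all $s\in X$ and $z\in\E$ near $\hat x$. Here $Y$ is the stratum containing $z$, and $T$ denotes the tangent space.
\end{mythm}
If $\Omega$ is a nonempty union of strata, let $\Omega_0$ be the set of its points near which it coincides with a single stratum. The frontier of a stratum has smaller dimension than the stratum. Hence $\Omega_0$ is open and dense in $\Omega$, and $\dim(\Omega\setminus\Omega_0)<\dim\Omega$.

\begin{mythm}[Sard's theorem, Ioffe \cite{Ioffe}]\label{t:sard}
Let $F:\R^n\rightrightarrows\R^m$ have a closed semialgebraic graph. For all $\hat w$ outside a semialgebraic set of dimension less than $m$, and all $\hat z\in F^{-1}(\hat w)$, there is $\kappa>0$ such that $\dist z{F^{-1}(w)}\le\kappa\,\dist w{F(z)}$ for $(z,w)$ near $(\hat z,\hat w)$.
\end{mythm}

\section{Homogeneous Collections of Sets}\label{s:hom}
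Under strong regularity, every small vector is a difference $a-b$ of points close to any given solution. We ask this only of those vectors that already occur as differences, and we allow an error of second order.

\begin{mydef}[homogeneity]\label{d:hom}
The collection $\{A,B\}$ is \emph{homogeneous} at $\hat x\in S$ if there is $L>0$ such that, for all $a\in A$, $b\in B$ and $s\in S$ near $\hat x$, there exist $\tilde a\in A$ and $\tilde b\in B$ with
\begin{equation}\label{e:hom}
\norm{\tilde b-s}\le L\norm{a-b},\qquad
\norm{(\tilde a-\tilde b)-(a-b)}\le L\norm{a-b}\norm{b-s}.
\end{equation}
\end{mydef}

\subsection{Regularity Along the Intersection}
We say that a closed set $\Omega\supset S$ \emph{slides along $S$} at $\hat x$ if there is $L>0$ such that, for all $z\in\Omega$ and $s,s'\in S$ near $\hat x$,
\begin{equation}\label{e:slide}
\dist{z+s'-s}\Omega\le L\norm{z-s}\norm{s'-s}.
\end{equation}

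\begin{mylemma}\label{l:slide}
If $A$ and $B$ slide along $S$ at $\hat x$ and $\{A,B\}$ is locally linearly regular there, then $\{A,B\}$ is homogeneous at $\hat x$.
\end{mylemma}
\begin{proof}
Given $a,b,s$, choose $s_0\in P_Sb$. Then
\[
\norm{b-s_0}\le\kappa\norm{a-b},\qquad \norm{a-s_0}\le(\kappa+1)\norm{a-b},\qquad \norm{s-s_0}\le2\norm{b-s}.
\]
Take $\tilde a\in P_A(a+s-s_0)$ and $\tilde b\in P_B(b+s-s_0)$. Since $s\in B$, we have $\norm{\tilde b-s}\le2\norm{b-s_0}\le2\kappa\norm{a-b}$. By \eqref{e:slide}, $\tilde a-\tilde b$ differs from $a-b$ by at most $2L(2\kappa+1)\norm{a-b}\norm{b-s}$.
\end{proof}

\begin{myprop}[sets that slide]\label{p:slide}
The set $\Omega\in\{A,B\}$ slides along $S$ at $\hat x$ in each of the following cases.
\begin{enumerate}[(i)]
\item $\hat x$ is an isolated point of $S$.
\item $\Omega$ is a $C^2$ manifold near $\hat x$.
\item Near $\hat x$, the set $S$ is the orbit of $\hat x$ under a compact group of linear isometries that preserve $\Omega$.
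\item $A$ and $B$ are semialgebraic and $\hat x\in S_0$, where $S_0$ is formed from a stratification of $A$ and $B$ as in Theorem \ref{t:verdier}.
\end{enumerate}
\end{myprop}
\begin{proof}
(i) Here $s=s'$.

(ii) Locally $\Omega=h^{-1}(0)$ for a $C^2$ submersion $h$, and $\dist\cdot\Omega=O(\norm{h(\cdot)})$. Moreover
\[
h(z+s'-s)=h(z+s'-s)-h(z)-h(s')+h(s)=O(\norm{z-s}\norm{s'-s}).
\]

(iii) The orbit map has a smooth local section $s\mapsto U_s$ with $U_s\hat x=s$. The isometry $U:=U_{s'}U_s^{-1}$ sends $s$ to $s'$ and satisfies $\norm{U-I}=O(\norm{s'-s})$. Now $Uz\in\Omega$ and $Uz-(z+s'-s)=(U-I)(z-s)$.

(iv) Near $\hat x$ the set $S$ is a stratum $X$. Join $s$ to $s'$ by a $C^1$ path $\gamma:[0,1]\to X$ of length at most $2\norm{s'-s}$, and put $\phi(t):=\dist{z-s+\gamma(t)}\Omega$. This function is Lipschitz and $\phi(0)=0$. Also $\phi\le\norm{z-s}$, because $\gamma(t)\in\Omega$.

Let $\phi$ be differentiable at $t\in(0,1)$. If $\phi(t)=0$ then $\phi'(t)=0$. Otherwise choose $p\in P_\Omega(z-s+\gamma(t))$ and put $\nu:=(z-s+\gamma(t)-p)/\phi(t)$. Since $\phi\le\norm{z-s+\gamma(\cdot)-p}$ with equality at $t$, we have $\phi'(t)=\ip\nu{\gamma'(t)}$. The unit vector $\nu$ is orthogonal to the stratum through $p$, and $\norm{p-\gamma(t)}\le2\norm{z-s}$. So \eqref{e:verdier} gives $\phi'(t)\le2L\norm{z-s}\norm{\gamma'(t)}$. Integration yields \eqref{e:slide} with the constant $4L$.
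\end{proof}

\begin{myex}[Example \ref{ex} revisited]
The circle and the line form a homogeneous collection by case (i). In the phase retrieval problem, case (iii) applies when the solution is locally unique up to a global phase. Linear regularity then implies homogeneity, whichever amplitude bounds are active.\qed
\end{myex}

\subsection{Relative Strong Regularity}
A generic translation makes semialgebraic sets strongly regular at all their common points \cite{DIL}, but for an overdetermined problem it does so by making them disjoint. The following weaker property is generic among the translations that keep the problem consistent.

\begin{mydef}[relative strong regularity]
The collection $\{A,B\}$ is \emph{relatively strongly regular} at $\hat x\in S$ if there are a $C^2$ manifold $M\subset\E$ through $0$ and $\kappa>0$ such that
\begin{equation}\label{e:rel}
a-b\in M\qquad\text{and}\qquad\dist b{(A-z)\cap B}\le\kappa\norm{a-b-z}
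\end{equation}
for all $a\in A$ and $b\in B$ near $\hat x$ and all $z\in M$ near $0$.
\end{mydef}
Strong regularity gives \eqref{e:rel} with $M=\E$. Strong regularity within the affine hull, as in \cite{Phan}, gives it with $M$ a subspace.

\begin{myprop}\label{p:rel}
\begin{enumerate}[(i)]
\item Relative strong regularity at $\hat x$ implies local linear regularity and homogeneity at $\hat x$.
\item Let $A$ and $B$ be semialgebraic. For all $y$ in a relatively open dense subset of $A-B$, the collection $\{A-y,B\}$ is relatively strongly regular at every point of its intersection.
\end{enumerate}
\end{myprop}
\begin{proof}
(i) Taking $z=0$ gives \eqref{e:lin} on $B$. Next, given $a,b,s$, apply \eqref{e:rel} to the pair $(s,s)$ with $z=a-b$. This yields $\tilde b\in B$ with $\tilde a:=\tilde b+a-b\in A$ and $\norm{\tilde b-s}\le\kappa\norm{a-b}$.

(ii) By Theorem \ref{t:verdier}, every nonempty relatively open subset of $A-B$ contains a nonempty relatively open subset $U$ that is a $C^2$ manifold, say of dimension $m$. After shrinking $U$, some linear map $\pi:\E\to\R^m$ restricts to a diffeomorphism from $U$ onto an open set. Put $F(a,b):=\{\pi(a-b)\}$ on $A\times B$ and $F(a,b):=\emptyset$ elsewhere. For $y$ in an open dense subset of $U$, the conclusion of Theorem \ref{t:sard} holds at $\hat w=\pi y$.

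Fix such a $y$ and a point $\hat x\in(A-y)\cap B$, and set $M:=U-y$. Let $(a,b)\in A\times B$ be near $(\hat x+y,\hat x)$ and let $z\in M$ be near $0$. Then $a-y-b\in M$, and there is $(\tilde a,\tilde b)\in A\times B$ within $\kappa\norm{\pi(a-y-b-z)}$ of $(a,b)$ such that $\pi(\tilde a-\tilde b)=\pi(y+z)$. Both $\tilde a-\tilde b$ and $y+z$ lie in $U$, so they are equal. This is \eqref{e:rel} for $\{A-y,B\}$.
\end{proof}

\section{Convergence of Douglas-Rachford without Strong Regularity}\label{s:conv}
Let $A$ and $B$ be prox-regular at $\hat x\in S$. We consider iterates in $\Ball_\eps(\hat x)$ with $\eps$ sufficiently small. The letter $C$ denotes constants that may change from line to line. They depend on $A$, $B$ and $\hat x$, but not on $\eps$, the sequence or the indices. By \eqref{e:crude}, all points used below are within $C\eps$ of $\hat x$ and all normals have length at most $C\eps$. In particular the local hypotheses apply to them.

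Suppose $x_j\in\Ball_\eps(\hat x)$. Adding \eqref{e:prox} for $u_j$ and for $v_j$, and using $u_j=-v_j-g_j$, we obtain
\begin{equation}\label{e:basic}
\ip{v_j}{g_j-(\tilde a-\tilde b)}+\ip{g_j}{a_j-\tilde a}\le C\eps\bigl(\norm{\tilde a-a_j}^2+\norm{\tilde b-b_j}^2\bigr)
\end{equation}
for all $\tilde a\in A$ and $\tilde b\in B$ near $\hat x$. We will follow the two quantities
\begin{equation}
V_k:=\norm{v_k}^2+\dist{b_k}S^2,\qquad W_k:=-\ip{v_k}{g_k}.
\end{equation}
The number $\frac12\norm{g_k}^2-W_k$ is the value of the Douglas-Rachford envelope. With one smooth term the envelope decreases \cite{LP,TP}. Here we will instead find descent in $W_k$.

\begin{mylemma}[consecutive steps]\label{l:step}
Let $A$ and $B$ be prox-regular at $\hat x$. If $\eps$ is small and $x_k\in\Ball_\eps(\hat x)$, then
\begin{enumerate}[(i)]
\item $\norm{\Delta b_k}^2\le2\ip{g_k}{\Delta b_k}$, and so $\norm{\Delta b_k}\le2\norm{g_k}$;
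\item $\norm{g_{k+1}}^2+\norm{\Delta g_k}^2\le(1+C\eps)\norm{g_k}^2$;
\item $\Delta W_k\le-(1-C\eps)\norm{g_k}^2+3\norm{g_k}\norm{\Delta b_k}$.
\end{enumerate}
\end{mylemma}
\begin{proof}
We have $x_{k+1}\in\Ball_{5\eps}(\hat x)$, so \eqref{e:prox} gives
\begin{equation}\label{e:hypo}
\ip{\Delta v_k}{\Delta b_k}\ge-C\eps\norm{\Delta b_k}^2,\qquad
\ip{\Delta u_k}{\Delta a_k}\ge-C\eps\norm{\Delta a_k}^2 .
\end{equation}
Let $C\eps\le1/2$. Since $\Delta b_k+\Delta v_k=g_k$, the first inequality proves (i). Since $\Delta a_k+\Delta u_k=2\Delta b_k-g_k$, the second gives $\norm{\Delta a_k}\le10\norm{g_k}$.

Now substitute $\Delta u_k=-\Delta v_k-\Delta g_k$ and $\Delta a_k=\Delta b_k+\Delta g_k$. The left sides of \eqref{e:hypo} add up to
\[
-\ip{g_{k+1}}{\Delta g_k}=\tfrac12\bigl(\norm{g_k}^2-\norm{g_{k+1}}^2-\norm{\Delta g_k}^2\bigr),
\]
which proves (ii). Finally, \eqref{e:basic} with $j=k$ and $(\tilde a,\tilde b)=(a_{k+1},b_{k+1})$ yields
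\begin{align*}
\Delta W_k&=-\ip{\Delta v_k}{g_{k+1}}-\ip{v_k}{\Delta g_k}\\
&\le-\ip{g_k-\Delta b_k}{g_{k+1}}+\ip{g_k}{\Delta a_k}+C\eps\norm{g_k}^2\\
&=-\norm{g_k}^2+\ip{\Delta b_k}{g_k+g_{k+1}}+C\eps\norm{g_k}^2 .
\end{align*}
Since $\norm{g_{k+1}}\le2\norm{g_k}$ by (ii), this proves (iii).
\end{proof}

\subsection{Convergence of the Shadows to the Intersection}\label{s:shadows}
Under linear regularity, the error caused by nonconvexity is proportional to the square of the step, even when $x_k$ is comparatively far from $S$.

\begin{mylemma}[Lyapunov inequality]\label{l:lyap}
Let $A$ and $B$ be prox-regular at $\hat x$ and let $\{A,B\}$ be locally linearly regular there. If $\eps$ is small and $x_k\in\Ball_\eps(\hat x)$, then
\begin{equation}\label{e:lyap}
\dist{b_k}S\le\kappa\norm{g_k}\qquad\text{and}\qquad V_{k+1}\le V_k-\tfrac12\norm{g_k}^2 .
\end{equation}
\end{mylemma}
\begin{proof}
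The first inequality follows from \eqref{e:lin} at $b_k$. Let $s\in P_Sb_k$. Expand $\norm{x_{k+1}-s}^2$ in two ways, using $x_{k+1}=v_{k+1}+b_{k+1}=v_k+a_k$, and substitute $v_k=-u_k-g_k$ in the inner product $\ip{v_k}{a_k-s}$. The result is
\begin{align*}
\norm{v_{k+1}}^2+\norm{b_{k+1}-s}^2
={}&\norm{v_k}^2+\norm{b_k-s}^2-\norm{g_k}^2\\
&+2\ip{u_k}{s-a_k}+2\ip{v_{k+1}}{s-b_{k+1}} .
\end{align*}
The left side is at least $V_{k+1}$. We have $\norm{a_k-s}\le(\kappa+1)\norm{g_k}$ and, by Lemma \ref{l:step}(i), $\norm{b_{k+1}-s}\le(\kappa+2)\norm{g_k}$. By \eqref{e:prox} the second line is therefore at most $C\eps\norm{g_k}^2$.
\end{proof}
The triangle inequality and \eqref{e:crude} also give
\begin{equation}\label{e:V}
\tfrac12\dist{x_k}S^2\le V_k\le5\,\dist{x_k}S^2 .
\end{equation}
The next lemma provides the converse, and needs no regularity of the sets.

\begin{mylemma}[necessity of linear regularity]\label{l:nec}
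Let $\theta,K>0$. If every Douglas-Rachford sequence starting near $\hat x\in S$ satisfies $\sum_k\dist{b_k}S^\theta\le K\dist{x_0}S^\theta$, then $\{A,B\}$ is locally linearly regular at $\hat x$.
\end{mylemma}
\begin{proof}
Start at $x_0\in B\setminus S$ near $\hat x$, and put $\eta:=\dist{x_0}A$ and $r_k:=\norm{x_k-x_0}$. Then $\norm{v_k}\le r_k$, $\norm{b_k-x_0}\le2r_k$ and $\norm{u_k}\le3r_k+\eta$. Since $x_{k+1}=b_k-u_k$, we get $r_{k+1}\le5r_k+\eta$, and hence $r_k\le(5^k-1)\eta/4$. Fix an integer $m>2^\theta K$. If $\dist{x_0}S\ge5^m\eta$, then $\dist{b_k}S\ge\dist{x_0}S/2$ for all $k\le m$, contrary to the hypothesis. So \eqref{e:lin} holds on $B$ with $\kappa=5^m$.
\end{proof}

\begin{mythm}[shadows]\label{t:shadows}
Let $S$ be compact, and let $A$ and $B$ be prox-regular at every point of $S$. Then conditions (i) and (ii) are equivalent.
\begin{enumerate}[(i)]
\item $\{A,B\}$ is locally linearly regular at every point of $S$.
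\item There are $\delta,K>0$ such that every Douglas-Rachford sequence with $\dist{x_0}S\le\delta$ satisfies
\[
\sum_{k=0}^\infty\dist{b_k}S^2\le K\dist{x_0}S^2 .
\]
\end{enumerate}
When they hold, $\delta$ can be chosen so that also $\dist{x_k}S\le4\dist{x_0}S$ for all $k$ and $\sum_k\norm{g_k}^2\le10\,\dist{x_0}S^2$. Every cluster point of $(x_k)$ is then a fixed point, and every cluster point of $(b_k)$ lies in $S$.
\end{mythm}
\begin{proof}
Lemma \ref{l:nec} shows that (ii) implies (i). Assume (i). By compactness there are $\eps$ and $\kappa$ such that \eqref{e:lyap} holds whenever $\dist{x_k}S\le\eps$. Take $\delta=\eps/4$. By induction and \eqref{e:V},
\[
\dist{x_k}S^2\le2V_k\le2V_0\le10\,\dist{x_0}S^2\le\eps^2\qquad\forall k .
\]
Summing \eqref{e:lyap} gives $\sum_k\norm{g_k}^2\le2V_0$, and so (ii) holds with $K=10\kappa^2$. The statements on cluster points follow because $g_k\to0$ and projectors have closed graphs.
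\end{proof}

\subsection{Convergence of the Iterates}
Square-summable steps still allow the shadows to drift along $S$ forever. Homogeneity excludes this. In the next three lemmas and in Proposition \ref{p:length} we assume that
\begin{enumerate}[(a)]
\item $A$ and $B$ are prox-regular at $\hat x$;
\item $\{A,B\}$ is locally linearly regular and homogeneous at $\hat x$;
\item $x_0,\dots,x_n\in\Ball_\eps(\hat x)$.
\end{enumerate}
All indices lie between $0$ and $n$. Neither the constants nor the required smallness of $\eps$ depend on $n$. For $k\le j$ put
\[
\ell(k,j):=\sum_{i=k}^{j-1}\norm{g_i},\qquad Q(k,j):=\sum_{i=k}^{j-1}\norm{g_i}^2 .
\]
Lemma \ref{l:step}(ii) implies
\begin{equation}\label{e:mono}
\norm{g_j}\le\norm{g_k}+C\eps\ell(k,j),\qquad
\norm{g_j}^2+\sum_{i=k}^{j-1}\norm{\Delta g_i}^2\le\norm{g_k}^2+C\eps Q(k,j).
\end{equation}
It also implies that, for any fixed $N$ and all sufficiently small $\eps$,
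\begin{equation}\label{e:double}
\norm{g_j}\le2\norm{g_k}\qquad\text{whenever }k\le j\le k+N .
\end{equation}
Homogeneity enters the proof only through the following lemma.

\begin{mylemma}[distant steps]\label{l:two}
If $\eps$ is small, then for all $j$ and $k$
\begin{align}
\ip{v_j}{g_j-g_k}&\le C\bigl(\norm{g_j}^2+\norm{g_k}^2\bigr)+C\eps\norm{g_k}\norm{b_j-b_k},\label{e:two1}\\
\ip{g_j}{b_j-b_k}&\le C\bigl(\norm{g_j}^2+\norm{g_k}^2\bigr)+C\eps\norm{b_j-b_k}^2 .\label{e:two2}
\end{align}
\end{mylemma}
\begin{proof}
Put $G:=\norm{g_j}+\norm{g_k}$ and $\beta:=\norm{b_j-b_k}$. We may assume $G,\beta\le1$. Choose $s_i\in P_Sb_i$, so that $\norm{s_i-b_i}\le\kappa\norm{g_i}$.

Apply Definition \ref{d:hom} to $(a_k,b_k,s_j)$. This gives $\tilde a-\tilde b=g_k+e$ with $\norm e\le C\norm{g_k}(\beta+G)$ and $\norm{\tilde b-b_j}\le CG$. Hence $\norm{\tilde a-a_j}\le CG$ as well. By \eqref{e:basic}, $\ip{v_j}{g_j-g_k}\le\eps\norm e+CG^2$, which proves \eqref{e:two1}.

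Now apply the definition to $(a_j,b_j,s_k)$. This gives $\tilde a-\tilde b=g_j+e$ with $\norm e\le CG(\beta+G)$ and $\norm{\tilde b-b_k}\le CG$. Both $b_j-\tilde b$ and $a_j-\tilde a=b_j-\tilde b-e$ are within $CG$ of $b_j-b_k$. By \eqref{e:basic}, $\ip{g_j}{a_j-\tilde a}\le\eps\norm e+C\eps(\beta+G)^2$, which proves \eqref{e:two2}.
\end{proof}

We show next that over long stretches the shadows and the gaps move much less than the iterates. Put $r_i:=\norm{\Delta b_i}+\norm{\Delta g_i}$.

\begin{mylemma}[slow variation]\label{l:slow}
For every $\gamma>0$ there is $C_\gamma$ such that, for all sufficiently small $\eps$ and all $k\le j$,
\begin{equation}\label{e:slow}
\sum_{i=k}^{j-1}r_i\le\gamma\ell(k,j)+C_\gamma\norm{g_k},\qquad
\sum_{i=k}^{j-1}r_i\norm{g_i}\le\gamma Q(k,j)+C_\gamma\norm{g_k}^2 .
\end{equation}
\end{mylemma}
\begin{proof}
Fix an integer $m\ge1$, let $N:=m^4$, and take $\eps$ small in terms of $m$. The constants $C$ below do not depend on $m$.

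Suppose first that $j-k\le N$. By \eqref{e:mono} and \eqref{e:double}, $\sum_{i=k}^{j-1}\norm{\Delta g_i}^2\le4\norm{g_k}^2$. The Cauchy-Schwarz inequality then gives
\begin{equation}\label{e:tv}
\sum_{i=k}^{j-1}\norm{\Delta g_i}\le2m^2\norm{g_k}.
\end{equation}
Divide $[k,j]$ into at most $m^3$ intervals $[p,q]$ with $q-p\le m$. On each of them $\norm{\Delta b_i}\le4\norm{g_k}$, so Lemma \ref{l:step}(i) and \eqref{e:two2} yield
\begin{align*}
\frac12\sum_{i=p}^{q-1}\norm{\Delta b_i}^2
&\le\ip{g_q}{b_q-b_p}+\sum_{i=p}^{q-1}\ip{g_i-g_q}{\Delta b_i}\\
&\le C(1+\eps m^2)\norm{g_k}^2+4m\norm{g_k}\sum_{i=p}^{q-1}\norm{\Delta g_i}.
\end{align*}
Let $\eps m^2\le1$ and add these inequalities. By \eqref{e:tv} we get $\sum_{i=k}^{j-1}\norm{\Delta b_i}^2\le Cm^3\norm{g_k}^2$. Another use of Cauchy-Schwarz, together with \eqref{e:tv}, shows that
\begin{equation}\label{e:block}
\sum_{i=k}^{j-1}r_i\le Cm^{7/2}\norm{g_k}=Cm^{-1/2}N\norm{g_k}.
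\end{equation}

For general $j$, divide $[k,j]$ into consecutive blocks of $N$ steps, the last possibly shorter. Let $\theta\in\{1,2\}$. By \eqref{e:block} and \eqref{e:double}, the block starting at $p$ contributes at most $Cm^{-1/2}N\norm{g_p}^\theta$ to $\sum r_i\norm{g_i}^{\theta-1}$. For every block but the first, \eqref{e:double} gives $N\norm{g_p}^\theta\le4\sum_{i=p-N}^{p-1}\norm{g_i}^\theta$. Therefore
\[
\sum_{i=k}^{j-1}r_i\norm{g_i}^{\theta-1}\le Cm^{-1/2}\Bigl(N\norm{g_k}^\theta+\sum_{i=k}^{j-1}\norm{g_i}^\theta\Bigr).
\]
It remains to choose $m$ with $Cm^{-1/2}\le\gamma$.
\end{proof}

As a consequence, all later iterates lie approximately in the half-space toward which the current step points.

\begin{mylemma}[descent]\label{l:half}
For all sufficiently small $\eps$ and all $k\le j$,
\begin{equation}\label{e:W}
W_j-W_k\le-\tfrac12Q(k,j)+C\norm{g_k}^2 .
\end{equation}
Moreover, for every $\gamma>0$ there is $D_\gamma>0$ such that, for all sufficiently small $\eps$ and all $k\le j$,
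\begin{equation}\label{e:half}
\ip{g_k}{x_j-x_k}\ge-D_\gamma\norm{g_k}^2-\gamma\norm{g_k}\ell(k,j).
\end{equation}
\end{mylemma}
\begin{proof}
For \eqref{e:W}, sum Lemma \ref{l:step}(iii) and use the second inequality of \eqref{e:slow} with $\gamma=1/12$. Next, by \eqref{e:W} and \eqref{e:two1},
\begin{align*}
\ip{g_k}{v_j-v_k}&=W_k-W_j-\ip{v_j}{g_j-g_k}\\
&\ge\tfrac12Q(k,j)-C\norm{g_j}^2-C\norm{g_k}^2-C\eps\norm{g_k}\norm{b_j-b_k}.
\end{align*}
Bound $\norm{g_j}^2$ by \eqref{e:mono}. For small $\eps$ the coefficient of $Q(k,j)$ stays nonnegative. Adding $\ip{g_k}{b_j-b_k}$, we obtain
\[
\ip{g_k}{x_j-x_k}\ge-C\norm{g_k}^2-2\norm{g_k}\norm{b_j-b_k}.
\]
The first inequality of \eqref{e:slow}, with $\gamma/2$ in place of $\gamma$, now gives \eqref{e:half}.
\end{proof}

\begin{myprop}[length]\label{p:length}
There is $K>0$ such that $\ell(0,n)\le K\dist{x_0}S$ for all sufficiently small $\eps$.
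\end{myprop}
\begin{proof}
Let $\Gamma$ be the constant of Theorem \ref{t:self} for $\E\times\R$. Choose, in this order,
\[
\eta:=\frac1{48\Gamma},\qquad D:=2D_{\eta^2/4}+1,\qquad\text{an integer }N\ge\frac{8D}{\eta^2},
\]
and then $\eps$ small. Write $\ell:=\ell(0,n)$ and define
\[
X_k:=\bigl(x_k,\eta\ell(0,k)\bigr)\in\E\times\R .
\]

\emph{Step 1.} We claim that
\begin{equation}\label{e:sc}
k\le i\le j,\quad\ell(k,i)\ge\tfrac N2\norm{g_k}\quad\Longrightarrow\quad\norm{X_i-X_j}\le\norm{X_k-X_j}.
\end{equation}
For $k\le p<i$, \eqref{e:mono} gives $\norm{g_p}\le(2/N+C\eps)\ell(k,j)$, so that $D\norm{g_p}\le\frac12\eta^2\ell(k,j)$. By \eqref{e:half} with $\gamma=\eta^2/4$,
\begin{align*}
\norm{x_{p+1}-x_j}^2-\norm{x_p-x_j}^2&=\norm{g_p}^2-2\ip{g_p}{x_j-x_p}\\
&\le D\norm{g_p}^2+\tfrac12\eta^2\norm{g_p}\ell(k,j)\le\eta^2\norm{g_p}\ell(k,j).
\end{align*}
Summing over $p$ gives
\[
\norm{x_i-x_j}^2-\norm{x_k-x_j}^2\le\eta^2\ell(k,i)\ell(k,j)\le\eta^2\bigl(\ell(k,j)^2-\ell(i,j)^2\bigr),
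\]
which is \eqref{e:sc}.

\emph{Step 2.} Divide $[0,n]$ into consecutive blocks $[k,k+N]$ and a remainder of fewer than $N$ steps. Call a block \emph{straight} if $\sum_{i=k}^{k+N-1}\norm{\Delta g_i}\le\norm{g_k}/2$. In a straight block every $g_i$ is within $\norm{g_k}/2$ of $g_k$. Hence
\begin{equation}\label{e:straight}
\tfrac N2\norm{g_k}\le\norm{x_{k+N}-x_k}\le\ell(k,k+N)\le3\norm{x_{k+N}-x_k}.
\end{equation}
Let the straight blocks, if there are any, start at $k_1<\dots<k_m$, and put $k_{m+1}:=n$. By \eqref{e:sc} and \eqref{e:straight}, the sequence $X_{k_1},\dots,X_{k_{m+1}}$ is self-contracted. Applying \eqref{e:sc} to the indices $k_t\le k_t+N\le k_{t+1}$ also shows that
\[
\norm{x_{k_t+N}-x_{k_t}}\le2\norm{X_{k_{t+1}}-X_{k_t}}.
\]
By Theorem \ref{t:self}, the straight blocks contribute at most $6\Gamma\norm{X_{k_1}-X_n}$ to $\ell$. Lemmas \ref{l:lyap} and \ref{l:slow} give
\[
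\norm{X_{k_1}-X_n}\le\norm{v_{k_1}}+\norm{v_n}+\sum_{i<n}\norm{\Delta b_i}+\eta\ell\le2\sqrt{V_0}+C_\eta\norm{g_0}+2\eta\ell .
\]
Their contribution is therefore at most $\ell/4+6\Gamma(2\sqrt{V_0}+C_\eta\norm{g_0})$.

\emph{Step 3.} If a block is not straight, then by \eqref{e:double}
\[
\ell(k,k+N)\le2N\norm{g_k}\le4N\sum_{i=k}^{k+N-1}r_i .
\]
By Lemma \ref{l:slow} with $\gamma=1/(32N)$, these blocks together contribute at most $\ell/8+4NC_\gamma\norm{g_0}$. By \eqref{e:mono}, the remainder contributes at most $N(\norm{g_0}+C\eps\ell)\le\ell/8+N\norm{g_0}$.

Adding the three contributions gives $\ell\le\ell/2+C(\sqrt{V_0}+\norm{g_0})$. The assertion follows from \eqref{e:crude} and \eqref{e:V}.
\end{proof}

We can now prove the main result. It requires neither compactness nor semialgebraicity.

\begin{mythm}[local convergence of Douglas-Rachford]\label{t:main}
Let $A$ and $B$ be prox-regular at $\hat x\in S$, and let $\{A,B\}$ be locally linearly regular and homogeneous at $\hat x$. There are $\delta,K>0$ such that every Douglas-Rachford sequence with $x_0\in\Ball_\delta(\hat x)$ satisfies
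\begin{equation}\label{e:main}
\sum_{k=0}^\infty\norm{x_{k+1}-x_k}\le K\dist{x_0}S,\qquad\sum_{k=0}^\infty\dist{b_k}S\le K\dist{x_0}S .
\end{equation}
The iterates converge to a fixed point $\bar x$, and the shadows converge to $P_B\bar x\in S$.

If $\{A,B\}$ is relatively strongly regular at $\hat x$, then in addition $\norm{x_k-\bar x}\le Kc^k\dist{x_0}S$ for all $k$, with $c<1$ independent of $x_0$.
\end{mythm}
\begin{proof}
Fix $\eps$ and $K$ as in Proposition \ref{p:length}, and put $\delta:=\eps/(K+5)$. Suppose $x_0,\dots,x_n\in\Ball_\eps(\hat x)$. Lemma \ref{l:lyap} gives $\norm{g_n}^2\le2V_0\le10\,\dist{x_0}S^2$, so
\[
\norm{x_{n+1}-\hat x}\le\norm{x_0-\hat x}+\ell(0,n)+\norm{g_n}\le(K+5)\delta=\eps .
\]
By induction the whole sequence stays in $\Ball_\eps(\hat x)$. Proposition \ref{p:length} and \eqref{e:lyap} give \eqref{e:main}, after enlarging $K$. Thus $x_k\to\bar x$, and by Lemma \ref{l:step}(i) the shadows converge to a point $\bar b$. Since $g_k\to0$, we have $\bar b\in P_B\bar x$ and $\bar b\in P_A(2\bar b-\bar x)$. So $\bar b\in S$ and $\bar x$ is a fixed point. For small $\eps$ both projections are unique by prox-regularity.

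Now assume \eqref{e:rel}. The $C^2$ manifold $M$ contains $0$ and $g_k$. Writing it as a graph over $T_0M$, we find $z\in M$ with $\norm{z-2g_k}\le C\norm{g_k}^2$. By \eqref{e:rel} there is $\tilde b\in B$ with $\tilde a:=\tilde b+z\in A$ and $\norm{\tilde b-b_k}\le C\norm{g_k}$. Then \eqref{e:basic} gives $\ip{v_k}{g_k-z}\le C\norm{g_k}^2$, and hence $W_k\le C\norm{g_k}^2$. Let $j\to\infty$ in \eqref{e:W}. Since $W_j\to0$,
\[
Q(k,\infty)\le C\norm{g_k}^2=C\bigl(Q(k,\infty)-Q(k+1,\infty)\bigr).
\]
Therefore $\norm{g_k}^2\le Q(k,\infty)\le c^{2k}Q(0,\infty)\le10c^{2k}\dist{x_0}S^2$ for some $c<1$. Summing the steps and enlarging $K$ completes the proof.
\end{proof}

\subsection{Douglas-Rachford on Semialgebraic Sets}
For semialgebraic sets, Section \ref{s:hom} lets us remove homogeneity from the hypotheses.

\begin{mycor}\label{c:tame}
Let $A$ and $B$ be semialgebraic and prox-regular at each of their points.
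\begin{enumerate}[(i)]
\item There is a relatively open dense set $S_0\subset S$, with $\dim(S\setminus S_0)<\dim S$, such that the following conditions on $\hat x\in S_0$ are equivalent:
\begin{enumerate}[(a)]
\item $\{A,B\}$ is locally linearly regular at $\hat x$;
\item there is $K>0$ such that all Douglas-Rachford sequences starting near $\hat x$ converge and satisfy \eqref{e:main}.
\end{enumerate}
\item For all $y$ in a relatively open dense subset of $\{y\mid(A-y)\cap B\ne\emptyset\}$, the Douglas-Rachford algorithm for $\{A-y,B\}$ converges linearly from all starting points in a neighborhood of $(A-y)\cap B$. Its shadows converge to a point of that set.
\end{enumerate}
\end{mycor}
\begin{proof}
In (i), (a) implies (b) by Proposition \ref{p:slide}(iv), Lemma \ref{l:slide} and Theorem \ref{t:main}. The converse is Lemma \ref{l:nec}. The set of translations in (ii) is $A-B$, so (ii) follows from Proposition \ref{p:rel} and Theorem \ref{t:main}.
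\end{proof}

Experience with descent methods suggests that semialgebraicity should give convergence at the exceptional points as well. It does not. Below we regard $\Cx$ as the Euclidean plane.

\begin{mythm}[a circle of cluster points]\label{t:circle}
For every even $p\ge2$ there are a prox-regular semialgebraic set $A\subset\R^6$ and a plane $B$ through $0$ such that \eqref{e:lin} holds everywhere with $\kappa=1$, and such that the following is true. Arbitrarily near $0\in S$ there are starting points for which the Douglas-Rachford sequence is unique and bounded, the cluster points of the shadows form a circle of positive radius, and
\[
g_k\to0,\qquad\sum_k\norm{g_k}^{2-2/p}=\infty .
\]
\end{mythm}
\begin{proof}
\emph{The sets.} For $(t,c,e)\in\Cx\times\Cx\times\R$ define
\begin{equation}\label{e:f}
f(t,c,e):=\max_{\substack{\nu\in\Cx,\ |\nu|\le1\\ \mu\in[-1,1]}}\Bigl\{-\ip\nu c-\mu e-\tfrac12\bigl(\ip\nu t+\mu^p/p\bigr)_+^2\Bigr\}.
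\end{equation}
Let $A\subset\Cx\times\Cx\times\R\times\R$ be the epigraph of $f$, which is semialgebraic, and let $B:=\{(t,0,0,0)\mid t\in\Cx\}$. Since $f(t,0,0)=0$, we have $S=B$, and \eqref{e:lin} holds with $\kappa=1$.

Each function in braces becomes convex in $(t,c,e)$ when $|t|^2/2$ is added, and so does $f$. Hence the normals to $A$ at a point $z$ of the graph are the vectors $\rho(\xi,-1)$ with $\rho\ge0$ and $\xi$ a subgradient of $f$, and
\[
\ip{\rho(\xi,-1)}{z'-z}\le\tfrac\rho2\norm{z'-z}^2\qquad\forall z'\in A .
\]
This proves \eqref{e:prox} with $\sigma=1/2$. It also shows that
\begin{equation}\label{e:proj}
P_A\bigl(z+\rho(\xi,-1)\bigr)=\{z\}\qquad\text{for }0\le\rho<1 .
\end{equation}

\emph{The sequence.} Let $0<\lambda<1/2$, $t_0=\rho_0=\lambda$ and $m_0=1$. Writing $h_k:=m_k^p/p$, define recursively
\begin{equation}\label{e:rec}
\begin{gathered}
\rho_{k+1}=\rho_k+(p-\tfrac12)h_{k+1}^2,\qquad
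\rho_km_k=\rho_{k+1}m_{k+1}+h_{k+1}m_{k+1}^{p-1},\\
t_{k+1}=\frac{t_k}{1-\im h_{k+1}}.
\end{gathered}
\end{equation}
After the first equation is substituted into the second, the right side of the second increases strictly from $0$ to $\infty$ with $m_{k+1}\ge0$. So it has a unique positive solution, and $m_{k+1}<m_k$. Moreover
\[
\rho_{k+1}-\rho_k\le h_{k+1}m_{k+1}^p\le\rho_km_k-\rho_{k+1}m_{k+1}.
\]
It follows that $|t_k|\le\lambda\le\rho_k\le2\lambda<1$, that $\sum h_k^2<\infty$, and that $m_k\to0$.

We claim that $x_k:=(t_k,\im t_k,\rho_km_k,\rho_k)$ is the Douglas-Rachford sequence starting at $x_0=\lambda(1,\im,1,1)$. Abbreviate $t_{k+1},m_{k+1},h_{k+1},\rho_{k+1}$ by $t,m,h,\rho$. We have $b_k=(t_k,0,0,0)$ and $t-t_k=\im ht$, so
\[
z:=b_k+x_{k+1}-x_k=\bigl(t,\,-ht,\,-hm^{p-1},\,(p-\tfrac12)h^2\bigr).
\]
At $(t,-ht,-hm^{p-1})$ the expression maximized in \eqref{e:f} is concave in $(\nu,\mu)$. At the feasible point $(\nu,\mu)=(\im t/\rho,m)$ we have $\ip\nu t+\mu^p/p=h$, so its gradient in $(\nu,\mu)$ vanishes there. The maximum is thus $hm^p-h^2/2=(p-\frac12)h^2$. Hence $z$ lies on the graph of $f$, and $\xi=(-\im ht/\rho,-\im t/\rho,-m)$ is a subgradient there. Finally,
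\[
2b_k-x_k-z=b_k-x_{k+1}=(-\im ht,-\im t,-\rho m,-\rho)=\rho(\xi,-1).
\]
By \eqref{e:proj}, $P_A(2b_k-x_k)=\{z\}$, which proves the claim.

\emph{Divergence.} By \eqref{e:rec},
\[
\frac{\rho_km_k}{\rho_{k+1}m_{k+1}}=1+\frac{m_{k+1}^{2p-2}}{p\rho_{k+1}} .
\]
Since $\rho_km_k\to0$ and $\rho_k\ge\lambda$, we have $\sum m_k^{2p-2}=\infty$. Equivalently $\sum h_k^{2-2/p}=\infty$, and in particular $\sum h_k=\infty$. As $\sum h_k^2<\infty$, the moduli $|t_k|$ decrease to some $R>0$. The argument of $t_k$ increases to infinity in steps $\arctan h_{k+1}\to0$. The cluster points of $(t_k)$ therefore form the circle of radius $R$. The formula for $z$ gives $g_k\to0$ and $\norm{g_k}\ge Rh_{k+1}$, which completes the proof.
\end{proof}

\begin{myremark}
Bauschke and Noll \cite{BN} obtained a continuum of cluster points from a cylinder and a double spiral. They noted that they had no example with one convex set (Remark 11 of the arXiv version). In Theorem \ref{t:circle} one set is a subspace and the other is semialgebraic, and MAP stops after one step.\qed
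\end{myremark}

\begin{myremark}[optimal exponents]
Replacing $B$ by its closed unit disc makes $S$ compact and leaves the sequence unchanged. Since $p$ is arbitrary, the exponent $2$ in the bound on $\sum\norm{g_k}^2$ in Theorem \ref{t:shadows} cannot be lowered.

Now take $B=\{0\}$ and $t_0=0$ instead. The same computation applies with $t_k=0$. It gives $\norm{g_k}\ge m_{k+1}^{2p-1}/p$, so that $\sum\norm{g_k}^{(2p-2)/(2p-1)}=\infty$. This collection is homogeneous by Proposition \ref{p:slide}(i) and Lemma \ref{l:slide}. Thus the exponent $1$ of the steps in \eqref{e:main} cannot be lowered either. In particular, a linear rate needs an additional hypothesis.\qed
\end{myremark}

\subsection{Douglas-Rachford on Super-regular Sets}
A set is \emph{super-regular} at $\hat x$ if, for every $\eps>0$, inequality \eqref{e:prox} holds near $\hat x$ with $\eps\norm v\norm{z'-z}$ on the right. Every $C^1$ manifold is super-regular. This property suffices for MAP under linear regularity \cite{HL}, and for Douglas-Rachford under strong regularity \cite{HL,Phan}. We close by showing that it does not suffice for our theorems, even at an isolated solution.

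\begin{myprop}\label{p:super}
There are a plane $B\subset\R^5$ and a closed manifold $A$, of class $C^{1,\theta}$ for every $\theta<1$, such that $S=\{0\}$ and $\{A,B\}$ is locally linearly regular and homogeneous at $0$, but every neighborhood of $0$ contains a periodic Douglas-Rachford sequence with no shadow in $S$. All projections along these sequences are unique.
\end{myprop}
\begin{proof}
Let $\omega:=e^{\im\pi/10}$, $\alpha:=|1-\omega|^2<1/10$ and $\tau_j:=8^{-j}$. Choose a smooth $\chi:\R\to[0,1]$ with support in $(1/4,2)$ and $\chi=1$ on $[1/2,3/2]$. For $t\in\Cx$ put
\[
f(t):=\frac\alpha2\sum_{l\ge1}l\,\chi(|t|/\tau_l)\,(\tau_l^2-|t|^2).
\]
The summands have disjoint supports. The derivatives of $f$ of order $q\le2$ are $O(|t|^{2-q}\log(1/|t|))$ as $t\to0$, so $f\in C^{1,\theta}$ for all $\theta<1$. In $\Cx\times\Cx\times\R$ let
\[
A:=\{(t,(1-\bar\omega)t,f(t))\mid t\in\Cx\},\qquad B:=\{(t,0,0)\mid t\in\Cx\}.
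\]
Then $S=\{0\}$, and $\norm a\le C\dist aB$ for $a\in A$ near $0$. So the collection is locally linearly regular, and it is homogeneous by Lemma \ref{l:slide}.

Fix $j\ge1$ and let $x_k:=(\tau_j\omega^k,\tau_j\omega^k,1/j)$, so that $b_k=(\tau_j\omega^k,0,0)\notin S$. With $t:=\tau_j\omega^{k+1}$ we have
\[
2b_k-x_k=(\bar\omega t,-\bar\omega t,-1/j),\qquad b_k+x_{k+1}-x_k=(t,(1-\bar\omega)t,0)\in A .
\]
We must show that the second point is the unique projection of the first onto $A$. Consider the squared distance from $2b_k-x_k$ to the point of $A$ with parameter $\zeta t$, where $\zeta\in\Cx$. Subtracting its value at $\zeta=1$ leaves
\begin{equation}\label{e:excess}
\tau_j^2\bigl(|\zeta-1|^2+\alpha(|\zeta|^2-1)\bigr)+\tfrac2jf(\zeta t)+f(\zeta t)^2 .
\end{equation}
If $1/2\le|\zeta|\le3/2$, then $\frac2jf(\zeta t)=\alpha\tau_j^2(1-|\zeta|^2)$, and \eqref{e:excess} is at least $\tau_j^2|\zeta-1|^2$.

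For any other $\zeta$, either $f(\zeta t)=0$ or $\zeta t$ lies in the support of one summand, with index $l$ say. In the latter case $\frac2jf(\zeta t)\ge-\alpha\tau_j^2\frac lj|\zeta|^2$. If $l>j$, then $|\zeta|\le2\cdot8^{j-l}$ and so $\frac lj|\zeta|^2\le1$. Thus in all cases $\frac2jf(\zeta t)\ge-\alpha\tau_j^2(|\zeta|^2+1)$, and \eqref{e:excess} is at least $\tau_j^2(1/4-2\alpha)>0$.

Hence $(x_k)$ is a Douglas-Rachford sequence of period $20$. These orbits approach $0$ as $j\to\infty$.
\end{proof}

\section{Concluding Remarks}
For prox-regular sets with compact intersection, the condition that gives MAP its linear rate also brings the Douglas-Rachford shadows to the solution set. Convergence to a single solution is a separate matter. For semialgebraic sets it holds near generic solutions and can fail near the others. The results also apply to finitely many sets through the usual product space formulation, which preserves prox-regularity, local linear regularity and semialgebraicity.

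Our statements are local, and we have not tried to optimize the constants. The necessity of linear regularity refers to the uniform bounds in Theorems \ref{t:shadows} and \ref{t:main}; convergence without such bounds holds, for instance, for any two intersecting convex sets. We do not know whether the behavior in Theorem \ref{t:circle} can occur when each set is described by finitely many analytic equations and inequalities with independent active gradients.

\end{document}
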